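# A Short Proof of Edge-of-Stability and Progressive Sharpening in a Minimalist Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Zhang, Du and Zhao (2025) showed that a linear network with three weights displays Progressive Sharpening (PS) and the Edge of Stability (EoS) when trained by clipped Gradient Descent (GD) with a large learning rate. Their main result has three parts: global convergence, sharpness bounds at all times, and a cycle of sharpening and self-stabilization. We give a short, self-contained proof of all three under the same hypotheses. One invariant region replaces the tracking of successive cycles, a telescoping sum bounds the sharpness, and the AM–GM inequality shows that it overshoots $2/\eta$. The constants also improve: the upper bound drops from $4.71/\eta$ to $4.34/\eta$, and the guaranteed peak rises from $2.37/\eta$ to $2.4/\eta$. We also show that one strict inequality in the original statement can be an equality, though only at a single step and for a null set of initializations.

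## 1 Introduction

The textbook analysis of GD with learning rate $\eta$ needs the sharpness, that is, the top Hessian eigenvalue of the loss, to stay below $2/\eta$. Cohen et al. (2021) found that neural networks routinely violate this condition. The sharpness first climbs to the threshold (*Progressive Sharpening*). It then fluctuates around the threshold while the loss falls non-monotonically (*Edge of Stability*).

Explanations are of two kinds. General analyses, such as Li et al. (2022) and Damian et al. (2023), make assumptions about the trajectory. Analyses of small models, such as Zhu et al. (2023), avoid these assumptions but capture fewer phenomena. Liu et al. (2025) found a small model in which sharpening, self-stabilization and convergence can all be proved. Their proof, however, follows each cycle through many stopping times, and uses Stirling's formula to estimate the growth of the oscillation.

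In this paper we give a simpler proof, built on three observations: (1) A region described by a few explicit inequalities is preserved by each GD step. This gives the lower bounds on the sharpness, and global convergence follows in a few lines. (2) The upper bound needs only the last ascent before a supposed violation, and one convex function telescopes along that ascent. (3) The first ascent hardly slows down, so pairing its early and late steps proves the overshoot.

The proofs use only elementary inequalities and invoke no result from the literature.

## 2 Related Works

The closest work is Liu et al. (2025). The model, the initialization sets and the theorems are theirs, and theirs is the only earlier proof that we know of. Section 5 lists the ideas that we retain from it. Their model was motivated by the study of large-magnitude features in Rosenfeld and Risteski (2023). Damian et al. (2023) described self-stabilization as feedback between the sharpness and the oscillation amplitude, and our variables $s$ and $b$ play these two roles.

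Other tractable models are studied by Zhu et al. (2023), Kreisler et al. (2023), Yoo et al. (2025) and Kapoor and Ge (2026). Gan (2026) studies local convergence near a manifold of minimizers through bifurcation theory. These works concern other losses or local regimes.

A slowly moving parameter can travel well past a stability threshold before the instability becomes visible. This effect is known as delayed loss of stability (Neishtadt, 1987; Baesens, 1991), and Itin (2026) studies it for optimizers. Our convex function $\Phi$ is the usual entry–exit integral of that theory.

## 3 Setup

The input $(x_1,x_2)$ is a centered Gaussian with covariance $\mathrm{diag}(\lambda_1,\lambda_2)$, where $\lambda_1\ge100$ and $0<\lambda_1\lambda_2\le1$. The response is $x_2$. The network with weights $\theta=(\alpha,\beta_1,\beta_2)$ outputs $\alpha\beta_1x_1+\alpha\beta_2x_2$, so its population loss is
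$$L(\theta)=\tfrac12\lambda_1(\alpha\beta_1)^2+\tfrac12\lambda_2(\alpha\beta_2-1)^2 .$$
The sharpness $S(\theta)$ is the largest eigenvalue of
$$H(\theta)=\begin{pmatrix}\lambda_1\beta_1^2+\lambda_2\beta_2^2&2\lambda_1\alpha\beta_1&\lambda_2(2\alpha\beta_2-1)\\ 2\lambda_1\alpha\beta_1&\lambda_1\alpha^2&0\\ \lambda_2(2\alpha\beta_2-1)&0&\lambda_2\alpha^2\end{pmatrix}.$$

Fix $\eta\in[2/\lambda_1,0.1]$. To obtain $\theta(t+1)$, compute $\theta(t)-\eta\nabla L(\theta(t))$ and clip the coordinate $\beta_1$ to the interval $|\beta_1|\le\sqrt{10}/(6\sqrt{\lambda_1})$. (The clipping formula in the arXiv version of Liu et al. prints a maximum where their proofs use a minimum.)

The initialization set $\mathcal X(\eta)$ is given by
$$\sqrt{\frac{1.1}{\lambda_1\eta}}\le\alpha\le\sqrt{\frac{2}{\lambda_1\eta}},\qquad \max\Big\{\frac{\sqrt{6\eta\lambda_1}}{20},\frac{3}{20\alpha},\alpha\Big\}\le\beta_2<\frac1\alpha,$$
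$$\frac{\lambda_2\beta_2(1-\alpha\beta_2)}{500\lambda_1\alpha}\le\beta_1^2\le\frac{\lambda_2\beta_2(1-\alpha\beta_2)}{\lambda_1\alpha}.$$
Its subset $\tilde{\mathcal X}(\eta)$ is given by the further conditions
$$\lambda_1\eta\alpha^2\le1.5,\qquad \alpha\beta_2\le0.2,\qquad \beta_1^2\le\frac{\lambda_2\beta_2(1-\alpha\beta_2)}{50\lambda_1\alpha}.$$

## 4 Theoretical Results

We assume $\theta(0)\in\mathcal X(\eta)$ throughout. The three theorems carry the names they have in Liu et al. (2025, Section 4.1). Their proofs are in Appendix A.

### 4.1 Gradient Descent Dynamics

**Theorem 4.1 (Global Convergence).** *The iterates converge to a global minimizer with sharpness at most $2/\eta$. In particular, given $\delta,\epsilon>0$, all sufficiently large $t$ satisfy*
$$L(\theta(t))\le\epsilon\quad\text{and}\quad S(\theta(t))\le\frac{2+\delta}{\eta}.$$

The next lemma translates statements about the weights into statements about the sharpness.

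**Lemma 4.2.** *At every point of the trajectory,*
$$\lambda_1\alpha^2\le S(\theta)\le\lambda_1\alpha^2+5\lambda_1\beta_1^2.$$

**Theorem 4.3 (Progressive Sharpening).** *Put $T_1=\inf\{t:\lambda_1\eta\alpha^2(t)\ge1.5\}$, which may be infinite. If $t<T_1$, then $0<\alpha(t)\le\alpha(t+1)$ and*
$$\frac{1.1}{\eta}\le S(\theta(t))\le\frac{1.64}{\eta}.$$
*The increase of $\alpha$ is strict for $1\le t<T_1$. If $t\ge T_1$, then*
$$\frac{1.5}{\eta}\le S(\theta(t))\le\frac{4.34}{\eta}.$$

The original upper bounds are $1.7/\eta$ and $4.71/\eta$. On the smaller initialization set, the sharpness must cross the threshold and come back.

**Theorem 4.4 (Edge of Stability).** *If $\theta(0)\in\tilde{\mathcal X}(\eta)$, there are finite times $0<T_2<T_3$ with the following properties.*

- *(Progressive sharpening) $\alpha(t+1)>\alpha(t)$ for $0\le t\le T_2$, and $S(\theta(T_2))>2.4/\eta$.*
- *(Self-stabilization) $\alpha(t+1)<\alpha(t)$ for $T_2<t\le T_3$, except that equality may hold at $t=T_2+1$. Moreover, $S(\theta(T_3))<2/\eta+\eta$.*

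The original statement has $2.37$ in place of $2.4$, and does not mention a possible tie at the peak $t=T_2+1$. Appendix B shows that ties do occur, so the exception cannot be removed. It also shows that almost every initialization has no tie.

### 4.2 Rescaled Dynamics

All the proofs use the variables
$$s=\eta\lambda_1\alpha^2,\qquad b=\eta\lambda_1\beta_1^2,\qquad p=\alpha\beta_2,\qquad g=\frac{\mu\beta_2(1-p)}{\alpha},\qquad w=sg=\kappa p(1-p),$$
and the constants
$$\mu=\eta\lambda_2\le10^{-3},\qquad \kappa=\eta^2\lambda_1\lambda_2\le\eta^2\le10^{-2},\qquad c=\frac{5\eta}{18}\in\Big(\frac\kappa4,\frac1{36}\Big].$$
A subscript on $s,b,p,g,w$ denotes time, and a prime denotes the value one step later. The update is exactly
$$\alpha'=(1+g-b)\alpha,\qquad b'=\min\{(s-1)^2b,\ c\},\qquad \beta_2'=\beta_2+\mu\alpha(1-p).\tag{1}$$
The initialization gives $1.1\le s_0\le2$, $\,0.15\le p_0<1$ and $g_0/500\le b_0\le g_0$.

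**The feedback loop.** Lemma 4.2 reads $s\le\eta S\le s+5b$, so $s$ is essentially the normalized sharpness. By (1), it rises when the oscillation $b$ is below the growth term $g$, and falls when $b$ is above $g$. In turn, $b$ shrinks when $s<2$, and grows up to the cap $c$ when $s>2$.

## 5 Connection with Existing Results

**Ideas retained.** Like Liu et al., we track $s$ and use the monotonicity of $\beta_2$. From them we also take the plan of weighing the contraction of $\beta_1$ below the threshold against its expansion above it, the factor-two comparison of values of $p(1-p)$, and the weights in the Young inequality behind Lemma 4.2. The bound on the limiting sharpness is the standard linear stability argument (Wu et al., 2018).

**Steps replaced.** The table compares the remaining work.

| Step | Liu et al. (2025) | This paper |
|---|---|---|
| Lower bound on $s$ | Follow each cycle, then verify the initial conditions again | A one-step invariant |
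| Upper bound on $s$ | Factorial comparisons and two cases, inside a bootstrap for $p<1$ | One telescoping sum, not needed for $p<1$ |
| Convergence | Several contradiction arguments and Berge's maximum theorem | Summability of $1-p_t$ and $b_t$ |
| Overshoot | A second Stirling estimate | Pairing of steps and AM–GM |
| Descent | Further stopping times, with eight-step and two-step estimates | One inequality at the last step |

## 6 Discussion

The argument separates the roles of the hypotheses. Theorems 4.1 and 4.4 do not depend on the upper bound $s\le4.2$. For these two theorems, the condition $b_0\ge g_0/500$ can therefore be weakened to $\beta_1(0)\ne0$. A quantitative lower bound on the initial oscillation is needed only to limit the height of the peaks.

We have not revisited the further results of Liu et al. on eigenvector alignment, the decay of a surrogate loss, gradient flow solutions and the constrained trajectory. None of them is needed here.

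## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 4.2 and Theorem 4.3

We begin with the invariant region.

**Proposition A.1.** *At all times,*
$$0<\alpha\le\beta_2,\qquad p<1,\qquad 0<b\le c,\qquad s\ge1.1,\tag{2}$$
$$b\le g\quad\text{or}\quad s-6b\ge\tfrac32.\tag{3}$$
*Moreover, every step satisfies*
$$\beta_2<\beta_2'\le(1+g)\beta_2,\qquad s'\ge\min\{s,\tfrac32\}.\tag{4}$$

*Proof.* Conditions (2) and (3) hold at time $0$, since $0<b_0\le g_0\le\kappa/4<c$. Assume that they hold at some time. Then $0<g\le(1-p)/100$, and $\alpha'>0$. From (1),
$$\frac{\beta_2'}{\beta_2}=1+g\frac{\alpha^2}{\beta_2^2}\in(1,1+g],\qquad \beta_2'-\alpha'=(\beta_2-\alpha)\big(1-\mu(1-p)\big)+\alpha b>0 .$$
Hence $p'\le(1+g)^2p\le p+3g$, which gives
$$1-p'\ge0.97(1-p)>0,\qquad g'\ge\frac{0.97\,g}{1+g}>\frac g2 .$$
Also $0<b'\le c$, because $s>1$. To propagate (3), we use $s'\ge(1-2b)s$ in two ranges of $s$.

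*Case $s\le5/3$.* If $b\le g$, then $b'\le\frac49g<g'$. The other alternative also persists, because
$$s'-6b'\ge s-2sb-6(s-1)^2b=s-6b+2sb(5-3s)\ge s-6b.$$

*Case $s\ge5/3$.* Since $b,b'\le1/36$,
$$s'-6b'\ge\tfrac{17}{18}s-\tfrac16\min\{(s-1)^2,1\}\ge\tfrac32 .$$
Indeed, the middle expression is increasing for $s\ge5/3$ and equals $3/2$ at $s=5/3$.

Finally, $b\le g$ implies $s'\ge s$. If $b>g$, the second alternative of (3) holds. It persists in both cases, so $s'\ge3/2$. This proves (4) and $s'\ge1.1$. ∎

We record three consequences. First, $0<g\le w\le\kappa/4\le1/400$. Expanding $s'=(1+g-b)^2s$, we see that the increment $\Delta=s'-s$ satisfies
$$2s(g-b)\le\Delta\le2.01\,w<0.01.\tag{5}$$

Second,
$$g'\le(1+g)\max\{g,b\}.\tag{6}$$
To see this, use (4) and the identity $1/\alpha'=1/\alpha+(b-g)/\alpha'$ to obtain
$$g'=\mu\beta_2'\Big(\frac1{\alpha'}-\beta_2'\Big)\le(1+g)\,\mu\beta_2\Big(\frac1{\alpha'}-\beta_2\Big)=(1+g)\big(g+\gamma(b-g)\big),$$
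where $\gamma=\mu\beta_2/\alpha'=\kappa p/\big(s(1+g-b)\big)$ lies in $(0,1)$.

Third,
$$p\ge0.15.\tag{7}$$
Before $T_1$, both $\alpha$ and $\beta_2$ are nondecreasing by (4), so $p\ge p_0$. From $T_1$ on, (4) gives $s\ge3/2$, so $p^2\ge\frac{3}{2\eta\lambda_1}\beta_2^2(0)\ge\frac9{400}$.

#### A.1.1 Proof of Lemma 4.2

The lower bound is the middle diagonal entry of $H$. The cross terms of the quadratic form of $\eta H$ at $(x,y,z)$ are at most
$$4\sqrt{sb}\,|xy|+2\mu|xz|\le\tfrac45sx^2+5by^2+\mu(x^2+z^2).$$
Therefore
$$\eta H\preceq\mathrm{diag}\big(\tfrac45s+b+\mu\beta_2^2+\mu,\ \ s+5b,\ \ \mu\alpha^2+\mu\big).$$
The first and third entries are less than $s$, since $s\ge1.1$, $b\le1/36$ and $\mu\alpha^2\le\mu\beta_2^2=\kappa p^2/s\le0.01$. ∎

#### A.1.2 Proof of Theorem 4.3

Proposition A.1 gives the monotonicity of $\alpha$ before $T_1$ and both lower bounds. For $1\le t<T_1$, (3) forces $b_{t-1}\le g_{t-1}$, and the first case of its proof gives $b_t<g_t$. So the increase is strict. Since $\eta S\le s+5/36<s+0.14$, it remains to prove that $s\le4.2$ at all times.

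Suppose not, and let $n$ be the first time with $s_{n+1}>4.2$. Then $b_n<g_n$, and $s_{n-1},s_n>4.18$ by (5). Let $k<n$ be the last time with $s_k\le2$. Let $m\in[0,k]$ be the smallest time such that $b_t<g_t/500$ for all $m\le t<k$. Thus
$$s_m\le\dots\le s_k\le2<s_t\qquad(k<t\le n).$$

**The oscillation at time $m$ is not too small.** We claim that $b_m\ge10^{-5}g_m$. For $m=0$ this follows from the initialization. Otherwise $b_{m-1}\ge g_{m-1}/500$, so $g_m\le10^3b_{m-1}$ by (6), while $b_m\ge10^{-2}b_{m-1}$ by (1).

Clipping is inactive at the steps $m\le t\le k$, where $s_t\le2$. From time $k+1$ to time $n$, the sequence $b_t$ is nondecreasing and ends at $b_n<g_n<c$, so clipping is inactive there too. Hence
$$b_n=b_m\prod_{t=m}^{n-1}(s_t-1)^2\ge10^{-7}g_m\prod_{t=m+1}^{n-1}(s_t-1)^2.\tag{8}$$

**The speed of ascent can at most roughly double.** For $m\le i\le k\le j\le n$, (4) and (7) give $0.15\le p_i\le p_j<1$. This implies $w_j\le2w_i$, because $p(1-p)$ is at most $1/4$, exceeds $1/8$ on $[0.15,0.5]$, and decreases on $[0.5,1]$. In particular, $g_n\le w_m/2\le g_m$. With $w_*=\min_{m\le i\le k}w_i$, (5) gives
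$$\Delta_t\ge1.99\,w_*\quad(m\le t<k),\qquad \Delta_t\le4.02\,w_*\quad(k\le t\le n).\tag{9}$$

**Telescoping.** Define
$$\Phi(x)=\int_2^x\log(u-1)\,du=(x-1)\log(x-1)-x+2 .$$
This function is convex, with minimum $\Phi(2)=0$. It satisfies $\Phi(1.1)<0.67$ and $\Phi(4.18)>1.49$. By convexity,
$$\Phi(s_{t+1})-\Phi(s_t)\le\Delta_t\log(s_{t+1}-1).$$
The logarithm is nonpositive for $m\le t<k$ and positive for $k\le t<n$. In both ranges we may therefore replace $\Delta_t$ by its bound in (9). Summing over $m\le t\le n-2$,
$$\sum_{t=m+1}^{n-1}\log(s_t-1)\ge\frac{\Phi(s_k)-\Phi(s_m)}{1.99\,w_*}+\frac{\Phi(s_{n-1})-\Phi(s_k)}{4.02\,w_*}\ge\frac1{w_*}\Big(\frac{1.49}{4.02}-\frac{0.67}{1.99}\Big)>12,$$
where we used $\Phi(s_k)\ge0$ and $w_*\le1/400$. Now (8) gives $b_n\ge10^{-7}e^{24}g_m>g_m\ge g_n$, a contradiction. ∎

### A.2 Proof of Theorem 4.1

By Proposition A.1, $\alpha$ is bounded away from zero and $\beta_2<1/\alpha$ is increasing. So $\beta_2$ has a finite positive limit. Its update in (1) then shows that $\sum_t(1-p_t)<\infty$. Hence $p_t\to1$, the weight $\alpha=p/\beta_2$ converges, and $\sum_tg_t<\infty$.

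By (1), $b_t\le g_t+\log\alpha(t)-\log\alpha(t+1)$. Summing gives $\sum_tb_t<\infty$, so $\beta_1\to0$. Thus $\theta(t)$ converges to a point of zero loss.

If $\lim s_t>2$, then (1) would make the positive sequence $b_t$ eventually nondecreasing, contradicting $b_t\to0$. Lemma 4.2 now gives $\lim\eta S(\theta(t))=\lim s_t\le2$. ∎

### A.3 Proof of Theorem 4.4

Here $s_0\le1.5$, $p_0\le0.2$ and $b_0\le g_0/50$.

**Progressive sharpening.** Let $\tau=\inf\{t:s_t>2.4\}$. We prove by induction that $b_t\le g_t/20$ for all $t\le\tau$. Assume this for $t\le n$, where $n<\tau$.

On $[0,n+1]$, both $s$ and $p$ increase, and $s\le2.41<2.2s_0$ by (5). The ratio $p/\alpha^3=\beta_2/\alpha^2$ does not increase there, because
$$\beta_2'/\beta_2\le1+g\le1+2(g-b)\le(\alpha'/\alpha)^2.$$
So $p\le0.2\cdot2.2^{3/2}<2/3$. The function $p(1-p)$ increases up to $p=1/2$, and is at least $8/9$ of its maximum on $[1/2,2/3]$. Hence $w_j\ge\frac89w_i$ for $i\le j\le n+1$, and (5) gives
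$$\Delta_j\ge1.9\,w_j\ge0.8\,\Delta_i\qquad(i\le j\le n).\tag{10}$$

For $0\le j\le n$, compare the last $j$ steps before time $n$ with the first $j$ steps. By (10), $s_n-s_{n-j}\ge0.8(s_j-s_0)$, so
$$s_{n-j}+0.8\,s_j\le s_n+0.8\,s_0\le3.6 .$$
Averaging over $j$ shows that the mean of $s_0,\dots,s_n$ is at most $2$. By (1) and the AM–GM inequality,
$$b_{n+1}\le b_0\prod_{t=0}^n(s_t-1)^2\le b_0.$$
On the other hand,
$$g_{n+1}=\frac{w_{n+1}}{s_{n+1}}\ge\frac{8}{9\cdot2.2}\,g_0>0.4\,g_0\ge20\,b_0 .$$
This completes the induction. By (10), the increments before $\tau$ are at least $0.8\Delta_0>0$, so $\tau$ is finite.

Let $T_2+1$ be the first time with $b\ge g$. It exists, since otherwise $s$ would stay above $2.4$, contrary to Theorem 4.1. Then $T_2\ge\tau>0$, the weight $\alpha$ increases strictly at every step $t\le T_2$, and $\eta S(\theta(T_2))\ge s_{T_2}>2.4$.

**Self-stabilization.** If $b_t>g_t$ for all $t\ge T_2+2$, then any sufficiently large $T_3$ works by Theorem 4.1. Otherwise let $T_3\ge T_2+1$ be the first time with $b_{T_3+1}\le g_{T_3+1}$. We have $b\ge g$ at time $T_2+1$, and $b_t>g_t$ for $T_2+1<t\le T_3$. This is the required monotonicity of $\alpha$.

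At time $T_3$ we have $b\ge g$ and $b'\le g'<c$. So this step is not clipped, and (6) gives
$$(s-1)^2b=b'\le g'\le(1+g)\,b.$$
By (4), $s,s'\ge3/2$, so $g,g'\le\kappa/6$. The last display therefore yields both
$$s\le1+\sqrt{1+g}\le2+\frac\kappa{12}\qquad\text{and}\qquad b\le\frac{\kappa}{6(s-1)^2}.$$
The function $x+5\kappa/(6(x-1)^2)$ is increasing for $x\ge3/2$. By Lemma 4.2,
$$\eta S(\theta(T_3))\le s+\frac{5\kappa}{6(s-1)^2}\le2+\frac{\kappa}{12}+\frac{5\kappa}{6}<2+\eta^2 .\qquad∎$$

## Appendix B. Ties at the Peak

This appendix justifies the exception in Theorem 4.4 and is not used in the proofs above. A *tie* means that $\alpha(T_2+2)=\alpha(T_2+1)$.

**Ties occur.** Take $\lambda_1=100$, $\eta=0.1$, $\alpha(0)=0.35$ and $\beta_2(0)=0.5$. For each $\lambda_2\in(0,0.01]$, choose $\beta_1(0)>0$ with $b_0=g_0/100$. These points lie in $\tilde{\mathcal X}(\eta)$, and every iterate depends continuously on $\lambda_2$.

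If there were no ties, each value of $T_2$ would be determined by finitely many strict inequalities. Then $T_2$ would be locally constant in $\lambda_2$, hence constant. But $s$ must rise from $1.225$ to above $2.4$ in steps of size at most $\kappa=\lambda_2$, so $T_2\to\infty$ as $\lambda_2\to0$. Thus some $\lambda_2$ produces a tie. On that trajectory, the initial strict increase of $\alpha$ is not followed immediately by a strict decrease.

**Ties have measure zero.** Fix $\lambda_1,\lambda_2,\eta$. If a tie occurs, then $b_t\le g_t<c$ for all $t\le T_2+1$, so no clipping has taken place by that time. Hence, for some $t$, the point $\theta(0)$ is a zero of $\alpha(t+1)-\alpha(t)$ computed with unclipped GD. This difference is a polynomial in $\theta(0)$.

The polynomial is not identically zero. Indeed, for $0<x<1$, unclipped GD maps $(x,0,x)$ to $(x',0,x')$ with $x'=x+\mu x(1-x^2)\in(x,1)$, so $\alpha$ increases strictly forever. The initializations with a tie therefore lie in a countable union of null sets.
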